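\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Gr}{\mathbb G}
\newcommand{\F}{\mathbf F}
\newcommand{\Pj}{\mathbf P}
\newcommand{\J}{\mathbf J}
\newcommand{\W}{\mathbf W}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\s}{\mathbf s}
\newcommand{\z}{\mathbf z}
\newcommand{\vv}{\mathbf v}
\newcommand{\e}{\mathbf e}
\newcommand{\gam}{\boldsymbol\gamma}
\newcommand{\xin}{\mathbf x_{\rm init}}
\newcommand{\derec}{\delta_{\rm rec}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

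\begin{document}
\title{The Phase Transition of PhaseMax\\ for Random Crystals on Prime Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crystallographic phase retrieval asks for a nonnegative periodic signal given only the magnitudes of its discrete Fourier transform. There are no masks and no oversampling, so $n$ unknowns must be found from about $n/2$ numbers. We find the phase transition of the convex program PhaseMax for this problem. The signal lives on $\mathbb Z_p^d$, with $p$ an odd prime. The signal and a positively correlated initial estimate are bounded and are drawn independently at each site from a fixed joint law. This law determines a number $\derec$ through an explicit minimization over three scalars. If $\derec<1/2$, the relative error of PhaseMax tends to zero. With high probability, recovery is then exact for binary signals under a box constraint, and it is exact after a second convex program for any known finite alphabet. If $\derec>1/2$ and the initial estimate is imperfect in a mild sense, the error stays bounded away from zero. In particular, an initial estimate of any fixed positive correlation suffices when the atoms have a small enough constant density. The proof replaces the Gaussian min-max theorem by a transfer theorem for the deterministic Fourier matrix.
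\end{abstract}

\section{Introduction}

Phase retrieval, the reconstruction of a signal from the magnitudes of linear measurements, began with X-ray crystallography. The signal there is the electron density in one cell of a crystal, and the data are the magnitudes of its Fourier coefficients. The experimenter can neither randomize nor oversample these measurements. The missing information comes from the positivity of the density and, very often, from an approximate model of the structure. The use of such a model is called molecular replacement \cite{RB}.

PhaseMax \cite{GS,BR} is a convex method built for just this kind of side information. It turns each magnitude equation into an inequality and maximizes the correlation with an initial estimate. Its performance is precisely understood for Gaussian measurement vectors. The real case was settled by Dhifallah, Thrampoulidis and Lu \cite{DTL}. For complex signals, Salehi, Abbasi and Hassibi \cite{SAH} located the transition at $4/\cos^2\theta$ measurements per unknown, where $\theta$ is the angle between the estimate and the signal. Structured signals are treated in \cite{HV,SAH2}. The precise analyses rest on the Convex Gaussian Min-max Theorem (CGMT) \cite{TOH}, which does not apply to the Fourier matrix.

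Much less is known for Fourier measurements. Strong guarantees for convex programs are available when the signal is modulated by random masks \cite{CLS,HL}. Without masks, Jaganathan, Oymak and Hassibi \cite{JOH} recover random signals with $O(n^{1/2-\epsilon})$ nonzero entries from a twice oversampled transform. For the periodic problem, uniqueness and stability for sparse signals are studied in \cite{BE,GR,ZZ}. The binary case is Elser's bit retrieval problem \cite{Elser}. At constant density the algorithms surveyed there take superpolynomial time. One of them is a tree search that uses essentially the convex body considered below.

In this paper we compute the phase transition of PhaseMax for the periodic problem, in a model where the signal and the initial estimate are i.i.d.\ across the sites of a prime grid. The number of atoms is proportional to the number of sites. We know of no earlier sharp recovery threshold for an efficient method with these measurements.

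Our main tool is a transfer theorem. It says that if a certain convex problem about scalar random variables is strictly feasible, then the corresponding problem about a vector and its Fourier transform is nearly feasible. The vector is produced by an iteration of the orthogonal message passing type \cite{MP,RSF}. The use of message passing as a proof device follows \cite{Bolt,BLM}. Such iterations have been analyzed, for a fixed number of steps, for randomly signed matrices \cite{DLS} and for punctured deterministic orthogonal matrices \cite{GJKP}. Exact recovery and the converse need more: a growing number of steps, and control of every coordinate. We obtain both by combining the affine symmetry of the grid with second-order Poincar\'e inequalities \cite{Chat}.

Section \ref{sec:setup} describes the model. Section \ref{sec:main} states the main theorem and some consequences. Section \ref{sec:proof} contains the proof.

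\section{Problem Setup}\label{sec:setup}

\subsection{Notations}

Let $p$ be an odd prime, $\Gr=\mathbb Z_p^d$ and $n=p^d$. Limits are taken as $n\to\infty$, with $p$ and $d$ varying in any way. This includes cycles of prime length and $p\times p\times p$ crystals. The abbreviation w.h.p.\ means with probability tending to one. We put $\Lambda=\log n$ and write $C$ for constants that do not depend on $n$.

Bold letters are vectors and matrices indexed by $\Gr$. The unitary Fourier transform is
\[
(\F\x)_k=n^{-1/2}\sum_{t\in\Gr}x_t\,e^{-2\pi j\,k\cdot t/p},
\]
and $\Pj$ is the orthogonal projection onto the vectors with zero sum. For vectors, $\|\cdot\|$ is the Euclidean norm. For real or complex random variables, $\ip VW=\re\E[\overline VW]$ and $\|V\|^2=\ip VV$. Projection onto a closed convex set $A$ is denoted by $\Pi_A$. The variable $G$ is a standard real Gaussian, and $Z,H$ are circular complex Gaussians with $\|Z\|=\|H\|=1$. These three are independent of each other and of everything else.

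\subsection{Setup}

Let $I$ be either $[0,\infty)$ or $[0,1]$. Fix a bounded random pair $\xi=(X,U)$ with $X\in I$, with positive variances, and with correlation coefficient $\cos\theta>0$. Let $\xi_t=(X_t,U_t)$, $t\in\Gr$, be independent copies. The signal is $\x_0=(X_t)$, the initial estimate is $\xin=(U_t)$, and the measurements are
\[
b_k=|(\F\x_0)_k|,\qquad k\in\Gr .
\]
Since $b_k=b_{-k}$, the number of distinct measurements per unknown tends to $1/2$. Since $\x_0\ge0$, the zeroth coefficient is known. PhaseMax is the second-order cone program
\begin{equation}\label{eq:pm}
\hat\x\in\arg\max_{\x\in\mathcal F}\ip{\xin}{\x},\qquad
\mathcal F=\{\x\in I^{\Gr}:\ (\F\x)_0=b_0,\ \ |(\F\x)_k|\le b_k\text{ for }k\ne0\}.
\end{equation}
Translations and reflections of $\x_0$ give the same data. We therefore measure failure by
\[
\mathbf D(\hat\x,\x_0)=\min_g\|\hat\x-\x_0\circ g\|/\|\x_0\|,
\]
where $g$ ranges over the maps $t\mapsto\pm t+t_0$.

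Let $\sigma_X$ be the standard deviation of $X$ and put $S=(X-\E X)/\sigma_X$. Define $\s=(S_t)$ in the same way and let $\z=\F\s$. Then $(\F\x_0)_k=\sigma_Xz_k$ for $k\neq0$.

\section{Main Result}\label{sec:main}

Let $\mathcal T_x$ be the tangent cone of $I$ at $x$. It is $[0,\infty)$ if $x=0$, it is $(-\infty,0]$ if $x=\sup I$, and it is $\R$ otherwise. Write $\Pi_x$ for the projection onto $\mathcal T_x$, and define
\begin{equation}\label{eq:drec}
\derec:=\inf_{\tau>0,\ a\ge0,\ c\in\R}\left\{\E\big[\Pi_X(G-\tau S+aU+c)^2\big]+\frac1{16\tau^2}\right\}.
\end{equation}

The estimate $\xin=\x_0$ succeeds for every signal, by Parseval's identity, so a converse has to exclude such cases. We call the estimate \emph{imperfect} if two independent copies of $\xi$ satisfy
\begin{equation}\label{eq:imp}
\Pb\big(U'>U,\ \ X'\le X,\ \ X>0,\ \ X'<\sup I\big)>0 .
\end{equation}
This holds whenever the estimate can put two sites in the wrong order, that is, whenever $\Pb(U'>U,\ X'<X)>0$.

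\begin{thm}\label{thm:main}
Consider the model of Section \ref{sec:setup}.
\begin{enumerate}
\item[(a)] If $\derec<1/2$, the following hold w.h.p.
\begin{enumerate}
\item[(i)] Every solution of \eqref{eq:pm} satisfies $\|\hat\x-\x_0\|\le\|\x_0\|/\log^7n$.
\item[(ii)] If $X\in\{0,1\}$ and $I=[0,1]$, then $\x_0$ is the unique solution of \eqref{eq:pm}.
\item[(iii)] If $X$ takes finitely many values and $\x'$ is obtained by rounding each entry of $\hat\x$ to a nearest such value, then $\x_0$ is the unique minimizer of $\|\x-\x'\|_1$ over $\mathcal F$.
\end{enumerate}
\item[(b)] If $\derec>1/2$ and the estimate is imperfect, there is a constant $\epsilon_0>0$ such that w.h.p.\ every solution of \eqref{eq:pm} satisfies $\mathbf D(\hat\x,\x_0)\ge\epsilon_0$.
\end{enumerate}
\end{thm}

The first term in \eqref{eq:drec} resembles the statistical dimension that governs linear inverse problems \cite{ALMT}. The loss of the phases enters through the shift $\tau S$ and the term $1/(16\tau^2)$. One consequence is that a weak estimate is enough for a sufficiently dilute crystal.

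\begin{cor}
Let $\epsilon=\Pb(X>0)$. If $\epsilon\,(8\log(1/\epsilon)+6)<(1-\sin\theta)^2$, then $\derec<1/2$, and Theorem \ref{thm:main}(a) applies.
\end{cor}

\begin{proof}
Take $\tau=1/2$ and $y=\sqrt{2\log(1/\epsilon)}$. Linear regression of $S$ on $U$ gives $a>0$ and $c$ with $\|-\tau S+aU+c+y\|=\frac12\sin\theta$. Also
\[
\|\Pi_X(G-y)\|^2\le\epsilon(1+y^2)+\tfrac12e^{-y^2/2}<\tfrac14(1-\sin\theta)^2 .
\]
Since $\Pi_X$ is $1$-Lipschitz, the first term in \eqref{eq:drec} is less than $1/4$. The second equals $1/4$.
\end{proof}

\begin{remark}
Sparsity is not required. Let $\x_0$ consist of fair bits, let $I=[0,1]$, and let $\xin$ be a copy of $\x_0$ in which each bit is flipped with probability $f\in(0,1/2)$. With $\psi(y)=\E(G+y)_+^2$, symmetry reduces \eqref{eq:drec} to
\[
\derec=\inf_{\tau>0,\,a\ge0}\Big\{(1-f)\psi(\tau-a)+f\psi(\tau+a)+\frac1{16\tau^2}\Big\}.
\]
Numerically, this crosses $1/2$ at $f\approx0.045$. Below the crossing, one convex program corrects every flipped bit w.h.p.
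\end{remark}

\begin{remark}
As in \cite{SAH}, the data are noiseless and the initial estimate is supplied from outside. The theorem does not cover $\derec=1/2$ or grids of composite side length. For signals with a continuum of values, we prove that the error vanishes in the limit, which is the notion of recovery used in \cite{SAH}. We do not prove exact recovery for such signals.
\end{remark}

\section{Proof of the Main Theorem}\label{sec:proof}

Success follows from a dual certificate, and failure follows from a feasible point with a larger objective value. In both cases we need a vector whose entries lie in given intervals and whose Fourier coefficients lie in given planar convex sets. Section \ref{sub:ao} introduces a scalar version of this problem, and Section \ref{sub:tr} transfers its solution to $\R^\Gr$. Section \ref{sub:spread} proves the lemma that turns a small error into no error. Section \ref{sub:comp} solves the scalar problem on both sides of the threshold.

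\subsection{Introducing the Auxiliary Optimization}\label{sub:ao}

Let $A(\xi)\neq\R$ be a nonempty closed interval whose finite endpoints are bounded measurable functions of $\xi$. Let $B(z)$ be either the ray $\{\lambda z:\lambda\ge0\}$ for all $z$, or the disc $\{y:|y|\le|z|\}$ for all $z$. Fix $\ell\in[-\infty,\infty)$.

The unknowns are a real square-integrable function $V$ of $(\xi,G)$ and a complex square-integrable function $Y$ of $(Z,H)$. Let $V_\perp$ be the component of $V$ orthogonal to $1,S,G$, and let $Y_\perp$ be the component of $Y$ orthogonal to the real span of $Z,H$. The auxiliary optimization (AO) is the convex problem
\begin{equation}\label{eq:ao}
\begin{aligned}
\min\ \ &\tfrac12\|V\|^2+\tfrac12\|Y\|^2\\
\text{subject to: }\ &V\in A(\xi),\quad Y\in B(Z),\quad \E V=0,\quad\ip VS=\ip YZ,\\
&\ip VU\ge\ell,\quad\|V_\perp\|\le\ip YH,\quad\|Y_\perp\|\le\ip VG .
\end{aligned}
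\end{equation}
The last two constraints reflect the mechanism of the proof: the nonlinear part on one side of the Fourier transform appears as Gaussian noise on the other side.

We call the AO \emph{strictly feasible} if some feasible pair makes the three inequalities strict, has $V$ in the interior of $A(\xi)$ with positive probability, and has $Y\pm\kappa Z\in B(Z)$ for some $\kappa>0$.

\begin{lem}\label{lem:ao}
Suppose that the AO is strictly feasible. Let $(V,Y)$ be its solution, and put $\omega=\ip VS$, $\alpha=\ip VG$ and $\beta=\ip YH$. Either $(V,Y)=(\omega S,\omega Z)$, or $\|V_\perp\|=\beta>0$, $\|Y_\perp\|=\alpha>0$ and
\begin{equation}\label{eq:form}
V=\Pi_{A(\xi)}(\sigma_1G+c_0+c_1S+c_2U),\qquad Y=\Pi_{B(Z)}(\sigma_2H+c_3Z),
\end{equation}
with real constants that satisfy $\sigma_1>\alpha$, $\sigma_2>\beta$ and
\begin{equation}\label{eq:stab}
(\sigma_1-\alpha)(\sigma_2-\beta)<\alpha\beta .
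\end{equation}
\end{lem}

\begin{proof}
The solution exists, being the point of least norm in a closed convex set. If $V_\perp=0$, then $\omega S+\alpha G\in A(\xi)$ forces $\alpha=0$, and hence $Y_\perp=0$. If $Y_\perp=0$, then $\omega Z+\beta H\in B(Z)$ forces $\beta=0$, and hence $V_\perp=0$. This is the first alternative. Otherwise $V_\perp,Y_\perp\ne0$ and $\alpha,\beta>0$.

Strict feasibility gives a Slater point. It also shows that the two equalities can be perturbed in every direction within the pointwise constraints. So Lagrange multipliers exist for the five scalar constraints. Let $\lambda_1,\lambda_2\ge0$ belong to the last two, and put $\nu_1=\lambda_1/\|V_\perp\|$ and $\nu_2=\lambda_2/\|Y_\perp\|$. The gradient of the Lagrangian in $V$ is $(1+\nu_1)V-(\nu_1\alpha+\lambda_2)G$ plus a combination of $1,S,U$. The gradient in $Y$ is analogous. Optimality over the pointwise constraints gives \eqref{eq:form}, with
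\[
\sigma_1=\frac{\nu_1\alpha+\lambda_2}{1+\nu_1},\qquad\sigma_2=\frac{\nu_2\beta+\lambda_1}{1+\nu_2}.
\]
The derivative of a projection is symmetric and lies between zero and the identity. For both projections in \eqref{eq:form} it differs from the identity with positive probability. Gaussian integration by parts therefore gives $\alpha=\E\,\partial_gV<\sigma_1$ and $\beta=\frac12\E\tr\partial_hY<\sigma_2$, where $\partial_hY$ is a real $2\times2$ Jacobian.

It follows that $\lambda_2>\alpha$ and $\lambda_1>\beta$. Hence both constraints are tight and $\nu_1,\nu_2>1$. Finally,
\[
\Big(\frac{\sigma_1}\alpha-1\Big)\Big(\frac{\sigma_2}\beta-1\Big)=\frac{(\nu_2-1)(\nu_1-1)}{(\nu_1+1)(\nu_2+1)}<1.\qedhere
\]
\end{proof}

\subsection{A Transfer Theorem for the Fourier Matrix}\label{sub:tr}

The next theorem takes the place of the CGMT.

\begin{thm}\label{thm:tr}
If the AO is strictly feasible, then w.h.p.\ there is $\vv\in\R^\Gr$ with zero sum such that
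\[
(\F\vv)_k\in B(z_k)\ \text{ for all }k\ne0,\qquad
\sum_t\dist(v_t,A(\xi_t))^2\le n\Lambda^{-16},\qquad
\ip{\xin}{\vv}\ge(\ell-o(1))n .
\]
If $B$ is the disc and $A$ does not depend on $\xi$, we may also require $\max_t\dist(v_t,A)=o(1)$.
\end{thm}

In the first alternative of Lemma \ref{lem:ao}, the vector $\vv=\omega\Pj\s$ has these properties. For the rest of this subsection we assume the second alternative, and we view \eqref{eq:form} as defining functions $V(\xi,g)$ and $Y(z,h)$.

\emph{Smoothing.} Put $\eta=\Lambda^{-10}$. Let $[y]$ be the projection of a real or complex number onto $\{|y|\le\Lambda\}$. To \emph{mollify} a function is to convolve it with a fixed smooth radial probability kernel, rescaled to have support of radius $\eta^{30}$.

Partition the range of $\xi$ into $O(\eta^{-16})$ cells. On each cell, require that the same endpoints of $A$ are finite, and that these endpoints, $S$ and $U$ vary by at most $\eta^4$. After enlarging the probability space, attach to each $\xi_t$ a standard Gaussian $\gamma_t$, independently over $t$, so that each cell corresponds to one interval of values of $\gamma_t$. Let $\xi^\circ(\gamma)$ be a fixed point of the cell that corresponds to $\gamma$. Mollify
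\[
S(\xi^\circ(\gamma)),\qquad U(\xi^\circ(\gamma)),\qquad V(\xi^\circ(\gamma),[g])
\]
to obtain $\tilde S(\gamma)$, $\tilde U(\gamma)$ and $\tilde V(\gamma,g)$. Then center and scale $\tilde S$ to have unit variance.

The probability that $\gamma_t$ is within $\eta^{30}$ of an end of its interval is $O(\eta^{14})$. Call such a site \emph{exceptional}. At every other site,
\begin{equation}\label{eq:Vclose}
\sup_g|\tilde V(\gamma_t,g)-V(\xi_t,[g])|\le C\eta^4 .
\end{equation}
At exceptional sites the bound is $C\Lambda$. Thus $\tilde S,\tilde U,\tilde V$ are within $O(\eta^4)$ of $S,U,V$ in $L^2$. Put $\tilde\s=(\tilde S(\gamma_t))$ and $\tilde\z=\F\tilde\s$. Bernstein's inequality and a union bound give
\begin{equation}\label{eq:zclose}
\|\tilde\z-\z\|_\infty\le\eta^3\quad\text{w.h.p.}
\end{equation}

On the frequency side, let $\chi$ be the piecewise linear cutoff that equals $1$ on $[2\eta,\Lambda]$ and vanishes outside $[\eta,2\Lambda]$. Define
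\[
Y^\circ(z,h)=(1-\eta)\,\chi(|z|)\,Y(z,[h])\in B(z).
\]
This function is $C\Lambda/\eta$-Lipschitz. Its mollification $\tilde Y$ is within $O(\eta)$ of $Y$ in $L^2$. The functions $Y$, $Y^\circ$ and $\tilde Y$ commute with conjugation and with multiplication of $(z,h)$ by a common phase.

Now take the orthogonal decompositions
\begin{equation}\label{eq:dec}
\tilde V=\tilde c+\omega_0\tilde S(\gamma)+\alpha_0G+\beta_0\,r_0(\gamma,G),\qquad
\tilde Y=\omega_1Z+\beta_1H+\alpha_1\,r_1(Z,H).
\end{equation}
Here $\beta_0,\alpha_1>0$, both $r_i$ have unit norm, $r_0\perp1,\tilde S,G$, and $r_1\perp Z,H$. By Lemma \ref{lem:ao}, the coefficients $\tilde c,\omega_i,\alpha_i,\beta_i$ are within $O(\eta)$ of $0,\omega,\alpha,\beta$. The derivatives of $\tilde S,\tilde U,r_0,r_1$ of orders one to three are bounded by $\Lambda^{C}$.

We have $0\le\partial_g\tilde V\le\sigma_1$. The matrix $\partial_h\tilde Y$ has norm at most $\sigma_2$, and it is positive semidefinite when $|h|<\Lambda-1$. Integration by parts gives
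\[
\varrho_0:=\E(\partial_gr_0)^2\le\frac{\alpha(\sigma_1-\alpha)}{\beta^2}+o(1),\qquad
\varrho_1:=\tfrac12\E\|\partial_hr_1\|_{\rm F}^2\le\frac{\beta(\sigma_2-\beta)}{\alpha^2}+o(1).
\]
By \eqref{eq:stab}, the product $\varrho_0\varrho_1$ is eventually below a constant less than one.

\emph{The iteration.} Let $\y^0$ be an independent standard Gaussian vector. Define real vectors with zero sum by
\begin{equation}\label{eq:iter}
\y^{i+1}=\Pj\,r_0(\gam,\y^i)\quad(i\text{ even}),\qquad
(\F\y^{i+1})_k=r_1\big(\tilde z_k,(\F\y^i)_k\big),\ k\ne0\quad(i\text{ odd}),
\end{equation}
where $r_0$ acts entrywise. The iteration uses the unknown signal and serves only as a proof device.

\begin{lem}\label{lem:se}
There is an even $T=O(\log\log n)$ such that, w.h.p., $\|\y^T\|_\infty\le\Lambda$ and $\|\y^{T+2}-\y^T\|_\infty\le\eta$. Moreover, for each $f\in\{\tilde S,r_0,\tilde U\tilde V\}$, the average of $f(\gamma_t,y^T_t)$ over $t$ is w.h.p.\ within $\eta$ of $\E f(\gamma,G)$.
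\end{lem}

\begin{proof}
Choose an even $T=O(\log\log n)$ with $(\varrho_0\varrho_1)^{T/2}\le\eta^4$, and an even integer $q\in[\Lambda,\Lambda+2]$. We consider the steps $i\le T+2$. All quantities are functions of the standard Gaussian vector $\Gamma=(\gam,\y^0)$.

Write $K$ for any quantity bounded by $\Lambda^{CT}$. The iterates are $K$-Lipschitz in $\Gamma$. The induction below has $O(T^2)$ stages. Each stage bounds a new error by $K$ times the largest earlier error, starting from $n^{-1/2}$. All errors are therefore at most $n^{-1/2}\Lambda^{CT^3}=n^{-1/2+o(1)}$. We call such errors \emph{small}, and we measure random errors in $L^q$. A maximum over $n^2$ variables costs only the factor $n^{2/q}\le e^2$ in this norm.

\emph{Step 1: Gaussian tools.} We use the inequality \cite{Pisier}
\begin{equation}\label{eq:poinc}
\|f-\E f\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f\|\,\big\|_{L^q}.
\end{equation}
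Let $\Phi=(\Phi_a)$ be a centered, smooth, $K$-Lipschitz function of $\Gamma$ with at most six real components. Its Stein kernel \cite{Chat,NP} is
\[
M_{ab}=\int_0^1\big\langle\nabla\Phi_a(\Gamma),\ \E'\nabla\Phi_b(u\Gamma+\sqrt{1-u^2}\,\Gamma')\big\rangle\,du,
\]
where $\E'$ averages over an independent copy $\Gamma'$. It satisfies $\E[\Phi_bf(\Phi)]=\sum_a\E[M_{ab}\partial_af(\Phi)]$, so $\E M$ is the covariance of $\Phi$. By \eqref{eq:poinc}, $M-\E M$ is small if the Hessians of the $\Phi_a$ have small operator norm.

Let $\Phi^*$ be an independent centered Gaussian vector with covariance $\Sigma$. Interpolation gives
\begin{equation}\label{eq:interp}
\E f(\Phi)-\E f(\Phi^*)=\frac12\int_0^1\E\tr\big[\nabla^2f(\sqrt u\,\Phi+\sqrt{1-u}\,\Phi^*)\,(M-\Sigma)\big]\,du .
\end{equation}
For bounded $\Sigma$, this is small if $M-\Sigma$ is small and $\|\nabla^2f(y)\|\le K(1+\|y\|)$. All our test functions satisfy the latter bound. For scalar $\Phi$, the identity $\E\Phi^q=(q-1)\E[M\Phi^{q-2}]$ and H\"older's inequality give
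\begin{equation}\label{eq:mom}
\|\Phi\|_{L^q}^2\le q\,\|M\|_{L^q}.
\end{equation}

\emph{Step 2: Symmetry.} The iteration commutes with the affine permutations of $\Gr$. Indeed, a translation multiplies both arguments of $r_1$ by the same phase, and an invertible linear map permutes the nonzero frequencies. The affine group is doubly transitive and preserves the law of $\Gamma$. So every equivariant random matrix $\W=\Pj\W\Pj$ satisfies
\begin{equation}\label{eq:schur}
\E\W=\frac{\E\tr\W}{n-1}\,\Pj .
\end{equation}

\emph{Step 3: The induction hypotheses.} Let $\mathcal E_i$ be the standard basis for even $i$, and the set of nonconstant unit Fourier vectors for odd $i$. For $i\ge1$, put $\J_i=\Pj(\partial\y^{i+1}/\partial\y^i)\Pj$. For odd $i$, also put $\J_i'=\partial\y^{i+1}/\partial\tilde\s$, with $\y^i$ held fixed. Apart from the factors $\Pj$, these matrices are diagonal when $i$ is even. When $i$ is odd, their only nonzero entries in the Fourier basis are at the positions $(k,\pm k)$.

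A \emph{word} with top index $b$ is a product $\W=\J_b\J_{b-1}\cdots\J_a$, in which the last factor may be replaced by $\J_a'$ if $a$ is odd. Its \emph{entries} are the numbers $\e^*\W\e'$ with $\e\in\mathcal E_{b+1}$ and $\e'\in\mathcal E_{a-1}$. The empty word, with $b=a-1$, is $\Pj$. Its entries have modulus $n^{-1/2}$. Every word has operator norm at most $K$.

The \emph{local vector} at step $i$ is
\[
(\gamma_t,\,y^i_t,\,y^{i-2}_t)\quad(i\text{ even}),\qquad
\big(\tilde z_k,\,(\F\y^i)_k,\,(\F\y^{i-2})_k\big),\ k\neq0\quad(i\text{ odd}).
\]
The last component is omitted for $i<2$. By symmetry, the local vector is centered and its law does not depend on $t$ or $k$. A \emph{model vector} is a Gaussian vector, real for even $i$ and circular complex for odd $i$, with unit variances. Its first component is independent of the others, and its last two have a real correlation. We prove two statements by induction on $i$:
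\begin{itemize}
\item[$(G_i)$] The Stein kernel of the local vector at step $i$ differs from the covariance of some model vector by a small error.
\item[$(W_i)$] The entries of all words with top index $i$ are small.
\end{itemize}
Both hold for $i=0$.

\emph{Step 4: The earlier statements imply $(G_i)$.} Fix $\e\in\mathcal E_i$ and differentiate $\e^*\y^i$ along two unit directions in $\Gamma$. The chain rule gives two kinds of terms.

For each $a<i$, there is a term $\e^*\J_{i-1}\cdots\J_{a+1}\Pj\mathbf d$, where $\mathbf d$ is the second differential of the nonlinearity at step $a$. By Cauchy--Schwarz, the coordinates of $\mathbf d$ in $\mathcal E_a$ have $\ell_1$ norm at most $K$. For each odd $a<i$, there is also a term $\e^*\J_{i-1}\cdots\J_{a+1}\J_a'\mathbf d'$, where $\mathbf d'$ is the second differential of $\tilde\s$ and $\|\mathbf d'\|_1\le K$.

Each term is at most $K$ times the largest entry of a word with top index $i-1$. So the Hessian of $\e^*\y^i$ is small. The Hessian of $\tilde z_k$ is at most $Kn^{-1/2}$. By Step 1, it remains to compute the covariance of the local vector.

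By $(G_{i-1})$, \eqref{eq:interp} and $\|r_0\|=\|r_1\|=1$, the difference $\E\|\y^i\|^2/n-1$ is small. For odd $i$ the projection in \eqref{eq:iter} does no harm, because the average of the entries of $r_0(\gam,\y^{i-1})$ has small mean and variance at most $K/n$.

Suppose that $i$ is odd. In the same way, $r_0\perp\tilde S$ shows that $\E\ip{\tilde\s}{\y^i}/n$ is small. By \eqref{eq:schur}, all covariance and cross-covariance matrices of $\Pj\tilde\s,\y^i,\y^{i-2}$ are real multiples of $\Pj$. Since $k\ne-k$, their Fourier coefficients have circular covariances with real correlations.

Suppose that $i$ is even. Then $\E[\gamma_ty^i_t]=\E\,\partial y^i_t/\partial\gamma_t$. The derivative is a sum of $i$ entries of words with top index $i-1$, each multiplied by a value of $\partial_\gamma r_0$ or $\tilde S'$. It is therefore small.

The same facts for $\y^{i-2}$ were proved at step $i-2$. Taking the correlation of the last two components as the model correlation proves $(G_i)$.

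\emph{Step 5: Proof of $(W_i)$.} We use a second induction, on the length of $\W=\J_i\cdots\J_a$. Differentiate an entry of $\W$ along a unit direction. The term in which $\J_b$ is differentiated is
\[
\e^*(\J_i\cdots\J_{b+1})\,(d\J_b)\,(\J_{b-1}\cdots\J_a)\,\e'.
\]
Apart from the factors $\Pj$, the matrix $d\J_b$ has Frobenius norm at most $K$ and at most two nonzero entries in each row and column in $\mathcal E_b$. It thus maps unit vectors to vectors of $\ell_1$ norm at most $K$ in that basis. So the term is at most $K$ times the largest entry of the shorter word $\J_i\cdots\J_{b+1}$. The same holds for a factor $\J_a'$. By \eqref{eq:poinc}, each entry of $\W$ differs from its mean by a small error.

By \eqref{eq:schur}, it remains to show that $\E\tr\W/n$ is small. There are three cases.
\begin{itemize}
\item The length is one. By $(G_i)$ and \eqref{eq:interp}, $\E\tr\W/(n-1)$ differs by a small error from $\E\,\partial_gr_0$, $\frac12\E\tr\partial_hr_1$ or $\frac12\E\tr\partial_zr_1$. These equal $\ip{r_0}G$, $\ip{r_1}H$ and $\ip{r_1}Z$, which vanish.
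\item The length is even. Write $\W=\J_i\W'$. The entries of the word $\W'$ are taken in $\mathcal E_i$ on both sides, and they are small by $(W_{i-1})$. Because $\J_i$ is sparse in this basis, the trace is a sum of at most $2n$ of these entries, with coefficients at most $K$.
\item The length is odd and at least three. Write $\W=\J_i\W'\J_a$, so that $\tr\W=\tr(\J_a\J_i\W')$. The entries of $\W'$ are again taken in $\mathcal E_i$ on both sides. Both $\J_a$ (or $\J_a'$) and $\J_i$ are sparse in this basis. Removing the factor $\Pj$ between them is a change of rank one, which alters the trace by at most $K$. The previous argument then applies.
\end{itemize}
This completes the induction.

\emph{Step 6: Convergence.} Let $G,G'$ be jointly standard Gaussian with correlation $c$, and independent of $\gamma$. Expand $r_0$ in Hermite polynomials of its second argument and use $1-c^l\le l(1-c)$. This gives
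\[
\|r_0(\gamma,G)-r_0(\gamma,G')\|^2\le\varrho_0\|G-G'\|^2 .
\]
The same bound holds for $r_1$, with $\varrho_1$. Put $d_i=\E\|\y^i-\y^{i-2}\|^2/n$. By $(G_i)$ and \eqref{eq:interp}, we have $d_2\le5$ and $d_{i+1}\le\varrho_{i\bmod2}\,d_i+n^{-1/3}$. Hence $d_{T+2}\le C\eta^4$.

The Stein kernel of $y_t^{T+2}-y_t^T$ differs from $d_{T+2}$ by a small error. By \eqref{eq:mom}, $\|\y^{T+2}-\y^T\|_\infty$ has $L^q$ norm at most $C\sqrt\Lambda\,\eta^2$. Likewise, $\|\y^T\|_\infty$ has $L^q$ norm at most $C\sqrt\Lambda$. Markov's inequality gives the first two claims. The three averages have variance at most $K/n$, and their means are given by $(G_T)$ and \eqref{eq:interp}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tr}]
Put $\vv=\omega_1\Pj\tilde\s+\beta_1\y^{T+1}+\alpha_1\y^{T+2}$ and $h_k=(\F\y^{T+1})_k$. By \eqref{eq:dec} and \eqref{eq:iter}, $(\F\vv)_k=\tilde Y(\tilde z_k,h_k)$ for all $k\ne0$. By Lemma \ref{lem:se} and the closeness of the coefficients in \eqref{eq:dec}, w.h.p.
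\[
\max_t|v_t-\tilde V(\gamma_t,y_t^T)|\le C\eta\Lambda .
\]
At most $\eta^{13}n$ sites are exceptional w.h.p., so \eqref{eq:Vclose} gives $\sum_t\dist(v_t,A(\xi_t))^2\le Cn\Lambda^{-18}$. The last claim of Lemma \ref{lem:se} gives $\ip\xin\vv/n\to\ip UV\ge\ell$ in probability. If $A$ is constant, then $\tilde V$ takes its values in $A$, which gives the uniform bound.

If $B$ is the disc, then $|Y^\circ(z,h)|\le(|z|-\eta^2)_+$. Together with \eqref{eq:zclose}, this gives $|\tilde Y(\tilde z_k,h_k)|\le|z_k|$, as required.

If $B$ is the ray, replace $(\F\vv)_k$ by $Y^\circ(z_k,h_k)\in B(z_k)$ for each $k\ne0$. By \eqref{eq:zclose} and the Lipschitz bound on $Y^\circ$, this moves $\vv$ by at most $\eta\sqrt n$ in norm. The two remaining estimates are preserved.
\end{proof}

\subsection{Feasible Directions Are Spread Out}\label{sub:spread}

Let $\x\in\mathcal F$ and $\w=\x-\x_0$. Then $\w$ has zero sum, and squaring the constraints gives
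\begin{equation}\label{eq:lin}
\re\{\bar z_k(\F\w)_k\}\le-|(\F\w)_k|^2/(2\sigma_X)\le0,\qquad k\ne0 .
\end{equation}
The half-planes defined by the outer inequality are those used in \cite{SAH}. We show that no approximately sparse vector lies in all of them. The proof uses Maurey's empirical method, as in \cite{RV}.

\begin{lem}\label{lem:spread}
W.h.p., every $\w\in\R^\Gr$ with zero sum and with $\re\{\bar z_k(\F\w)_k\}\le0$ for all $k\neq0$ satisfies $\|\w\|_1\ge\sqrt n\,\|\w\|/\Lambda^3$.
\end{lem}

\begin{proof}
By Hoeffding's inequality, we may assume that $\|\z\|_\infty\le C\sqrt\Lambda$. Suppose that $\w$ is a counterexample, scaled so that $\|\w\|_1=\sqrt n$. Then $\|\w\|>\Lambda^3$ and $\|\F\w\|_\infty\le1$. Since $\sum_{r\le n}1/r\le2\Lambda$, there is an $r$ such that at least $r$ Fourier coefficients of $\w$ have modulus at least $a_r=\Lambda^{5/2}/\sqrt{2r}$. Necessarily $r\ge\Lambda^5/2$.

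Let $\w'$ be the average of $R=\lceil r/\Lambda^2\rceil$ independent vectors, each equal to $\sqrt n\,{\rm sign}(w_t)\e_t$ with probability $|w_t|/\sqrt n$. By Hoeffding's inequality, some realization satisfies
\[
\|\F\w'-\F\w\|_\infty\le4\sqrt{\Lambda/R}\le6a_r/\Lambda .
\]
Let $\Omega$ consist of the $r$ nonzero frequencies at which $|(\F\w')_k|$ is largest, with ties broken by a fixed rule. Let $u_k$ be the unit phase factor of $(\F\w')_k$. On $\Omega$ we have $|(\F\w')_k|\ge a_r/2$, so the hypothesis gives $\re\{\bar z_ku_k\}\le12|z_k|/\Lambda$. Therefore
\[
Q:=\sum_{k\in\Omega}(\re\{\bar z_ku_k\})_+\le Cr/\sqrt\Lambda .
\]

Now fix $r$ and $\w'$. Each $\re\{\bar z_ku_k\}$ has mean zero, variance $1/2$ and bounded fourth moment, so $\E Q\ge r/C$. Also, $Q$ is a convex $\sqrt r$-Lipschitz function of the bounded independent variables $S_t$. Talagrand's inequality \cite{Tal} states that such a function satisfies $\Pb(|Q-\E Q|\ge y)\le Ce^{-y^2/(Cr)}$. So the displayed bound on $Q$ has probability at most $Ce^{-r/C}$. There are at most $(2n)^R\le e^{4r/\Lambda}$ choices of $\w'$. The union bound over these choices and over $r\ge\Lambda^5/2$ tends to zero.
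\end{proof}

\subsection{Computing the Phase Transition}\label{sub:comp}

The frequency side of the AO can be handled in closed form. The Rayleigh integral in the next proof is the one behind the function $p(t,s)$ of \cite{SAH}.

\begin{lem}\label{lem:ray}
For $\mu\in(0,1)$ there is a function $Y_\mu$ of $(Z,H)$, with values in the ray through $Z$, such that
\[
\|Y_\mu\|=1,\qquad\ip{Y_\mu}Z=\mu,\qquad\|(Y_\mu)_\perp\|^2=1-\mu,\qquad\ip{Y_\mu}H>0 .
\]
For $\mu\in(0,1]$ there is a function $Y'_\mu$ with $\re\{\bar ZY'_\mu\}\le0$ such that
\[
\|Y'_\mu\|^2=1+\mu,\qquad\ip{Y'_\mu}Z=-(1-\mu)^{3/2},\qquad\|(Y'_\mu)_\perp\|=\mu,\qquad\ip{Y'_\mu}H>0 .
\]
\end{lem}

\begin{proof}
Put $G_0=\re\{\bar ZH\}/|Z|$ and $Y=(u|Z|+G_0)_+Z/|Z|$, where $u/\sqrt{1+u^2}=2\mu-1$. The vector $(Z,G_0)$ is an isotropic Gaussian in $\R^3$. Spherical coordinates give
\[
\|Y\|^2=\frac34\int_0^\pi(u\sin\phi+\cos\phi)_+^2\sin\phi\,d\phi=\frac{(u+\sqrt{1+u^2})^2}4=\frac{\mu}{4(1-\mu)} .
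\]
Differentiating in $u$ gives $\ip YZ=\|Y\|^2/\sqrt{1+u^2}=\mu\|Y\|$. Hence $\ip YH=\|Y\|^2-u\ip YZ=\mu/2$ and $\|Y_\perp\|^2=\mu/4$. The functions $Y_\mu=Y/\|Y\|$ and $Y'_\mu=2\sqrt\mu\,(uZ+H-Y)$ have the stated properties. For $\mu=1$, take $Y_1'=2(H-G_0Z/|Z|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\mathcal N_x$ be the polar cone of $\mathcal T_x$. Since $G$ is symmetric, there are $\tau>0$, $a\ge0$ and $c$ such that $\zeta=-G-\tau S+aU+c$ and $W=\Pi_X(\zeta)$ satisfy
\[
\|W\|^2<\frac12-\frac1{16\tau^2}.
\]
We have $\zeta-W\in\mathcal N_X$. This difference is nonzero with positive probability, because $\|\zeta\|\ge1$. When it is nonzero, it is interior to $\mathcal N_X$. Put $c'=c-\E W$ and
\[
V=\tau S+G+W-\E W=aU+c'-(\zeta-W).
\]
Then $\E V=0$ and $\|V-\tau S-G\|\le\|W\|$. Expanding the square gives
\[
2\tau\ip VS+2\ip VG>\|V\|^2+\Big(\tau+\frac1{4\tau}\Big)^2\ge2\|V\|\Big(\tau+\frac1{4\tau}\Big).
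\]
Write $\omega=\ip VS/\|V\|$ and $\alpha=\ip VG/\|V\|$. Since $\omega\le1$, we get $\alpha>0$. We also get
\[
\omega>1-\frac\alpha\tau+\frac1{4\tau^2}\ge1-\alpha^2=:\mu .
\]
In particular $\omega>0$, and so $\mu\in(0,1)$.

Let $Y=\|V\|Y_\mu$. Then $\|Y\|=\|V\|$, $\|Y_\perp\|=\ip VG$ and $0<\ip YZ<\ip VS$. By Pythagoras, $\ip YH>\|V_\perp\|$. Multiply $Y$ by a number slightly less than one, so that both norm inequalities of the AO are strict. Define $\kappa>0$ by $2\kappa=\ip VS-\ip YZ$. The pair $(V-\kappa S,\,Y+\kappa Z)$ shows that the AO is strictly feasible for
\[
A(\xi)=aU+c'-\kappa S-\mathcal N_X,\qquad B=\text{the ray},\qquad\ell=-\infty .
\]

Theorem \ref{thm:tr} now gives, w.h.p., an approximate dual certificate
\[
a\,\xin+c'\mathbf 1=\kappa\s+\vv+\mathbf d+\e,
\]
where $(\F\vv)_k$ is a nonnegative multiple of $z_k$ for $k\neq0$, $d_t\in\mathcal N_{X_t}$, and $\|\e\|\le\sqrt n\,\Lambda^{-8}$.

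Let $\hat\x$ be any solution of \eqref{eq:pm} and put $\w=\hat\x-\x_0$. Then $\ip\xin\w\ge0$, $\ip{\mathbf 1}\w=0$ and $\ip{\mathbf d}\w\le0$. By \eqref{eq:lin}, we also have $\ip\vv\w\le0$ and $\ip\s\w\le-\|\w\|^2/(2\sigma_X)$. Pairing the certificate with $\w$ yields
\begin{equation}\label{eq:key}
\frac{\|\w\|^2}{2\sigma_X}\le-\ip\s\w\le\frac{\sqrt n}{\kappa\Lambda^8}\,\|\w\| .
\end{equation}
Since $\|\x_0\|^2/n\to\E X^2>0$, this proves (i).

In the binary case, $w_t\le0$ where $X_t=1$ and $w_t\ge0$ elsewhere. Since $\w$ has zero sum, $-\ip\s\w=\|\w\|_1/(2\sigma_X)$. Then \eqref{eq:key} and Lemma \ref{lem:spread} force $\w=0$. This proves (ii).

For (iii), part (i) shows that $\x'$ differs from $\x_0$ on a set $E$ of at most $Cn\Lambda^{-14}$ sites. Let $\x_0+\w\in\mathcal F$ be at least as close to $\x'$ in $\ell_1$ as $\x_0$ is. The triangle inequality gives $\|\w\|_1\le2\sum_{t\in E}|w_t|\le2\sqrt{|E|}\,\|\w\|$. Lemma \ref{lem:spread} again forces $\w=0$.
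\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We find an ascent direction for the scalar problem, take a short step along it, and transfer the result.

\emph{The direction.} Let $\mathcal D$ be the cone of square-integrable functions $W$ of $(\xi,G)$ with $W\in\mathcal T_X$, $\E W=0$ and $\ip WU\ge0$. Its polar is the closure of $\{N-aU-c:\ N\in\mathcal N_X,\ a\ge0,\ c\in\R\}$. For $\tau\ge8^{-1/2}$, let $\varphi(\tau)=(1/2-1/(16\tau^2))^{1/2}$. This function is bounded and concave. Conic duality and \eqref{eq:drec} give
\[
\max_{W\in\mathcal D,\,\|W\|\le1}\ip W{G-\tau S}
=\inf_{a\ge0,\,c}\|\Pi_X(G-\tau S+aU+c)\|\ge\sqrt{\varphi(\tau)^2+\derec-\tfrac12}\,.
\]
The unit ball of $\mathcal D$ is convex and weakly compact. By the minimax theorem, it contains a single $W$ such that $\omega=\ip WS$ and $\alpha=\ip WG$ satisfy
\begin{equation}\label{eq:sep}
\inf_{\tau\ge8^{-1/2}}\{\alpha-\tau\omega-\varphi(\tau)\}>0 .
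\end{equation}
Letting $\tau\to\infty$ shows that $\omega\le0$. Taking $\tau=1/2$ shows that $\alpha>0$. So there are $\lambda>0$ and $\mu\in(0,1]$ with $\alpha=\lambda\mu$ and $\omega=-\lambda(1-\mu)^{3/2}$.

In \eqref{eq:sep}, take $\tau=1/(2\sqrt{1-\mu})$, or let $\tau\to\infty$ if $\mu=1$. The result is $\lambda^2(1+\mu)>1$. Thus $Y=\lambda Y'_\mu$ satisfies $\ip YZ=\omega$, $\|Y_\perp\|=\alpha$ and $\|Y\|>\|W\|$. By Pythagoras, $\ip YH>\|W_\perp\|$. Move $Y$ slightly toward $\omega Z$. This preserves $\ip YZ=\omega$ and $\re\{\bar ZY\}\le0$, and gives
\begin{equation}\label{eq:strict}
\|W_\perp\|<\ip YH,\qquad\|Y_\perp\|<\ip WG .
\end{equation}

Let $E$ be the event in \eqref{eq:imp}, and define $W_1(\cdot)=\Pb(E\mid\xi'=\cdot)-\Pb(E\mid\xi=\cdot)$. Then $W_1(\xi)\in\mathcal T_X$, $\E W_1=0$, $\ip{W_1}U>0$ and $\ip{W_1}S\le0$. Note also that $-S\in\mathcal T_X$. For $0<\epsilon_2\ll\epsilon_1\ll1$, put
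\[
W_2=W+\epsilon_1W_1-\epsilon_2S,\qquad Y_2=Y-\kappa Z,\qquad\kappa=\epsilon_2-\epsilon_1\ip{W_1}S>0 .
\]
This pair still satisfies \eqref{eq:strict}. In addition, $W_2\in\mathcal D$, $\ip{W_2}U>0$ and $\ip{W_2}S=\ip{Y_2}Z$.

\emph{The step.} Let $A=(I-\E X)/\sigma_X$, which has $0$ in its interior, and let $B$ be the disc. The directional derivative of a projection at a point of the set is the projection onto the tangent cone. So dominated convergence gives, in $L^2$ as $u\downarrow0$,
\[
V^u:=\Pi_A(S+uW_2)=S+uW_2+o(u),\qquad
Y^u:=(1-u\kappa)\Pi_{B(Z)}(Z+uY)=Z+uY_2+o(u).
\]
Mix $V^u$ with a constant in the interior of $A$, using a positive weight $o(u)$, so that its mean becomes zero. Its values are then interior to $A$. Add a multiple $o(u)Z$ to $Y^u$ so that $\ip{V^u}S=\ip{Y^u}Z$.

For small $u$ we have $|Y^u|\le(1-u\kappa/2)|Z|$ and $\ip{V^u}U>\ip SU$. The terms $S$ and $Z$ contribute nothing to either side of the two norm inequalities, so these are strict by \eqref{eq:strict}. Hence the AO is strictly feasible for some $\ell>\ip SU$.

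\emph{The transfer.} Let $\vv$ be given by Theorem \ref{thm:tr}, and let $\bar X$ be the average of the entries of $\x_0$. For a small constant $\epsilon_3>0$, put
\[
\x=\bar X\mathbf 1+(1-\epsilon_3)\,\sigma_X\vv .
\]
This vector meets all the Fourier constraints of \eqref{eq:pm} exactly. Its entries lie in $I$ w.h.p., because $\max_t\dist(v_t,A)=o(1)$ and $\bar X$ tends to the interior point $\E X$ of $I$. Since $\ip\xin{\Pj\s}/n\to\ip US<\ell$, there is a constant $\epsilon_4>0$ such that w.h.p.
\[
\ip\xin{\hat\x}\ge\ip\xin\x\ge\ip\xin{\x_0}+\epsilon_4n .
\]

Finally, each map $g(t)=\pm t+t_0$ other than the identity has at most one fixed point. The bounded differences inequality shows that, w.h.p., $\ip\xin{\x_0\circ g}=n\,\E U\,\E X+o(n)$ for all these maps at once. Because $X$ and $U$ are positively correlated, this is less than $\ip\xin{\x_0}$. So $\ip\xin{\hat\x-\x_0\circ g}\ge\epsilon_4n$ for every $g$, including the identity. Since $\|\xin\|$ and $\|\x_0\|$ are $O(\sqrt n)$, the Cauchy--Schwarz inequality gives $\mathbf D(\hat\x,\x_0)\ge\epsilon_0$.
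\end{proof}

\begin{thebibliography}{99}
\bibitem{RB} M. G. Rossmann and D. M. Blow, ``The detection of sub-units within the crystallographic asymmetric unit,'' \emph{Acta Cryst.}, 1962.
\bibitem{GS} T. Goldstein and C. Studer, ``PhaseMax: Convex phase retrieval via basis pursuit,'' arXiv:1610.07531.
\bibitem{BR} S. Bahmani and J. Romberg, ``Phase retrieval meets statistical learning theory: A flexible convex relaxation,'' \emph{AISTATS}, 2017.
\bibitem{DTL} O. Dhifallah, C. Thrampoulidis and Y. M. Lu, ``Phase retrieval via linear programming: Fundamental limits and algorithmic improvements,'' \emph{Allerton}, 2017; see also arXiv:1805.09555.
\bibitem{SAH} F. Salehi, E. Abbasi and B. Hassibi, ``A precise analysis of PhaseMax in phase retrieval,'' arXiv:1801.06609.
\bibitem{HV} P. Hand and V. Voroninski, ``Compressed sensing from phaseless Gaussian measurements via linear programming in the natural parameter space,'' preprint, 2016.
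\bibitem{SAH2} F. Salehi, E. Abbasi and B. Hassibi, ``Learning without the phase: Regularized PhaseMax achieves optimal sample complexity,'' \emph{NeurIPS}, 2018.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, ``Regularized linear regression: A precise analysis of the estimation error,'' \emph{COLT}, 2015.
\bibitem{CLS} E. J. Cand\`es, X. Li and M. Soltanolkotabi, ``Phase retrieval from coded diffraction patterns,'' \emph{Appl. Comput. Harmon. Anal.}, 2015.
\bibitem{HL} G. Huang and S. Li, ``PhaseLift for coded diffraction patterns: Optimal sampling rate,'' arXiv:2608.02450.
\bibitem{JOH} K. Jaganathan, S. Oymak and B. Hassibi, ``Sparse phase retrieval: Uniqueness guarantees and recovery algorithms,'' arXiv:1311.2745.
\bibitem{BE} T. Bendory and D. Edidin, ``Toward a mathematical theory of the crystallographic phase retrieval problem,'' \emph{SIAM J. Math. Data Sci.}, 2020.
\bibitem{GR} S. Ghosh and P. Rigollet, ``Sparse multi-reference alignment: Phase retrieval, uniform uncertainty principles and the beltway problem,'' arXiv:2106.12996.
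\bibitem{ZZ} R. Zhang and H. Zhang, ``Stability of sparse crystallographic phase retrieval,'' arXiv:2611.40405.
\bibitem{Elser} V. Elser, ``The complexity of bit retrieval,'' arXiv:1601.03428.
\bibitem{MP} J. Ma and L. Ping, ``Orthogonal AMP,'' \emph{IEEE Access}, 2017.
\bibitem{RSF} S. Rangan, P. Schniter and A. K. Fletcher, ``Vector approximate message passing,'' \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{Bolt} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, 2014.
\bibitem{BLM} M. Bayati, M. Lelarge and A. Montanari, ``Universality in polytope phase transitions and message passing algorithms,'' \emph{Ann. Appl. Probab.}, 2015.
\bibitem{DLS} R. Dudeja, Y. M. Lu and S. Sen, ``Universality of approximate message passing with semi-random matrices,'' arXiv:2204.04281.
\bibitem{GJKP} N. Gorini, C. Jones, D. Kunisky and L. Pesenti, ``Universality of first-order methods on random and deterministic matrices,'' arXiv:2604.11729.
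\bibitem{Chat} S. Chatterjee, ``Fluctuations of eigenvalues and second order Poincar\'e inequalities,'' \emph{Probab. Theory Related Fields}, 2009.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, 2014.
\bibitem{Pisier} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' Lecture Notes in Math. 1206, 1986.
\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus}, Cambridge Univ. Press, 2012.
\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, 2008.
\bibitem{Tal} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, 1995.
\end{thebibliography}
\end{document}
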